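# Near-linear time Sinkhorn distances on manifolds via nonnegative butterfly factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler, Bach, Rudi and Niles-Weed showed that the Sinkhorn distance between distributions on $n$ low-dimensional points can be approximated in time nearly linear in $n$. Their bound multiplies $n$ by $1/\varepsilon$ and by a rapidly growing function of $L=\eta R^2$, where $\varepsilon$ is the error, $\eta$ the inverse regularization and $R$ the radius of the data. We remove both factors. For points on an unknown smooth $k$-dimensional manifold, a deterministic algorithm achieves the same three error guarantees in time $\tilde O(n+L^{k/2+\gamma})$, for any fixed $\gamma>0$, with polylogarithmic dependence on $1/\varepsilon$. It returns a coupling of nonnegative rank $\tilde O(L^{k/2+\gamma})$, and the exponent $k/2$ in this rank is optimal. A variant has constants independent of the ambient dimension.

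## 1 Introduction

Let $p,q$ be probability vectors on points $x_1,\dots,x_n\in\mathbb R^d$ of norm at most $R$, and let $C_{ij}=\|x_i-x_j\|^2$. The Sinkhorn distance [Cut13] is

$$W_\eta=\min_{P\in\mathcal M(p,q)}V_C(P),\qquad V_C(P)=\langle C,P\rangle-\eta^{-1}H(P),$$

where $\mathcal M(p,q)$ is the set of couplings and $H$ is the Shannon entropy. The minimizer $P^\eta$ is a diagonal scaling of the matrix $K_{ij}=e^{-\eta C_{ij}}$. We write $L=\eta R^2$.

Altschuler, Bach, Rudi and Niles-Weed [ABRN19] avoid forming $K$ by running Sinkhorn's algorithm on a Nyström approximation. If its rank is $r$, their main theorem gives error $\varepsilon$ in time $\tilde O(nr(r+\eta R^4/\varepsilon))$. For fixed $d$ they prove $r=\tilde O(L^d)$, which gives time

$$\tilde O\big(nL^{2d}+nL^{d+1}R^2/\varepsilon\big).\tag{1}$$

On sufficiently regular analytic manifolds they bound $r$ by a polylogarithm times a constant whose dependence on $\eta$ is not quantified.

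There are two obstacles to improving (1). Scaling can magnify entries of $K$ as small as $e^{-4L}$, so an approximation fixed in advance must be extremely accurate. Also, the iteration bound for Sinkhorn's algorithm is polynomial in $L$ and $1/\varepsilon$.

### 1.1 Our contributions

We replace (1) by $\tilde O(n+L^{k/2+\gamma})$, where $k\le d$ is the intrinsic dimension. The time is therefore almost linear up to $L=n^{2/k}$, where the kernel width equals the spacing of evenly spread data. The algorithm rebuilds its approximation of the kernel around the current dual potentials, logarithmically many times. Its analysis has two parts.

**(i)** Any suitably normalized scaling of $K$ is majorized, with small error, by a product of sparse nonnegative matrices whose size is governed by $k$ (Section 3).

**(ii)** Such a product can be scaled to high accuracy in time almost linear in the size of its factors (Section 4).

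### 1.2 Prior work

For arbitrary costs, the flow algorithms of [C+22, B+23] solve the problem to high accuracy in time $n^{2+o(1)}$. Rounding to a net first leaves a dense problem with $O((R^2/\varepsilon)^{2k})$ entries. For the unregularized cost on a cube, Jacobs and Phillips [JP26] solve the rounded problem in time $\varepsilon^{-d-1-o(1)}$.

Other work accelerates the individual kernel products, using positive features [SC20], hierarchical matrices [Mot20] or nonuniform Fourier transforms [LPP22]. Recent attention algorithms [G+26, HC26] compute such products at any temperature in subquadratic time, with exponents tending to $2$ as $d$ grows. We know of no earlier bound that is additive in $n$ and a power of $L$, has an intrinsic exponent, and is polylogarithmic in $1/\varepsilon$.

Several ideas are borrowed.

- Schmitzer [Sch19] absorbs the potentials into the kernel before compressing it.
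- Section 3 follows the layout of a butterfly algorithm [CDY09].
- Lemma 3 is a manifold version of coverings from convex approximation [Dud74, AFM17, NNR20]. It uses Minty's parametrization of a monotone map. The bootstrapping in Lemma 5 is in the spirit of [AFM17].
- Semiconcavity in charts was used for statistical rates in [HSM24].
- Section 4 uses relative strong convexity [LFN18], piecewise linear approximation of convex flows [HS90], and Carathéodory reduction, which [KL25] applies to Sinkhorn divergences.

### 1.3 Outline of paper

Section 2 states the results and the algorithm. Sections 3 and 4 establish (i) and (ii). Sections 5 and 6 prove the two main theorems. The appendices contain three routine proofs and the rank lower bound.

## 2 Main result

### 2.1 Preliminaries and notation

**Problem setup.** We assume $n\ge2$, $L\ge1$ and $0<\varepsilon\le R^2$. As in [ABRN19], we count exact real operations, including $\exp$ and $\log$; we also allow rounding to integers. The notation $\tilde O$ hides powers of $\log(2nLR^2/\varepsilon)$. In the algorithm and proofs we rescale so that $R=1$ and $\eta=L$.

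**Layered matrices.** A matrix is *layered of size $E$* if it is given as a product of a bounded number (at least two) of nonnegative matrices with $E$ nonzero entries in total. It is *$T$-bounded* if these entries lie in $[e^{-T},e^T]$. It can be applied to a vector in time $O(E)$. A sum of layered matrices is layered, by placing the factors side by side.

**Duality.** For a positive matrix $G$, put

$$F_G(u,v)=\sum_{ij}G_{ij}e^{u_i+v_j}-\langle p,u\rangle-\langle q,v\rangle .$$

A potential may equal $-\infty$ where its marginal vanishes. By Sinkhorn's theorem this convex function has a minimizer $(u^*,v^*)$, and $P^*_{ij}=G_{ij}e^{u^*_i+v^*_j}$ is a coupling. The *gap* of $(u,v)$ is $g=F_G(u,v)-\min F_G$. A *$\xi$-minimizer* has gap at most $\xi$.

Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. For $P_{ij}=G_{ij}e^{u_i+v_j}$, direct expansion and Cauchy–Schwarz give

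$$g=\sum_{ij}\mathrm{kl}(P^*_{ij},P_{ij}),\qquad \|P-P^*\|_1\le 2\sqrt g+g.\tag{2}$$

For $G=K$ we have $P^*=P^\eta$, and the same expansion gives

$$\min F_K=1-\eta W_\eta,\qquad \mathsf{KL}(\hat P\|P^\eta)=\eta\,(V_C(\hat P)-W_\eta)\quad\text{for }\hat P\in\mathcal M(p,q).\tag{3}$$

**Lemma 1 (Clip).** *Let $G$ have at most $n$ rows and columns, with $|\log G_{ij}|\le T$. Suppose all $G_{ij}e^{u_i+v_j}\le e^M$, where $M\ge0$, and let $0<\xi\le1$. In time $O(n)$ one can find $(u',v')$ of sup norm at most $M+2T+\log(n^2/\xi)$ with $F_G(u',v')\le F_G(u,v)+\xi$.*

### 2.2 Main result and proposed algorithm

The constant $\theta$ and the routine Kernel come from Theorem 3, and Scale comes from Theorem 4. Round is Algorithm 2 of [AWR17]. The constant $c$ is sufficiently large in terms of $\theta$.

> **Algorithm 1.**
>
> 1. Set $\Lambda=c\log(2nL/\varepsilon)$, $\xi=n^2e^{-\Lambda}$ and $u=v=0$.
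> 2. Repeat $\lceil2\Lambda/\theta\rceil$ times:
>    - $G\leftarrow\mathrm{Kernel}(s)$, where $s_{ij}=2\Lambda+\eta C_{ij}-u_i-v_j$ is stored implicitly.
>    - $(u',v')\leftarrow\mathrm{Scale}(G)$, a $\xi$-minimizer of $F_G$.
>    - $(u,v)\leftarrow\mathrm{Clip}(u+u'-2\Lambda\mathbf 1,\ v+v')$, for the matrix $K$, with $T=4L$ and $M=\Lambda$.
> 3. Compute $G$ once more from the final $(u,v)$.
> 4. Return $\hat P=\mathrm{Round}(e^{2\Lambda}G)$ and $\hat W=\eta^{-1}(\langle p,u\rangle+\langle q,v\rangle)$.

**Theorem 1.** *Fix $\gamma>0$ and $1\le k\le d$. Let $\Omega$ be a subset of the unit ball covered by the images of finitely many $C^\infty$ maps $[0,1]^k\to\mathbb R^d$. If all $x_i/R\in\Omega$, then Algorithm 1 uses*

$$\tilde O\big(n+L^{k/2+\gamma}\big)$$

*time and space. It returns a number $\hat W$ and a layered matrix $\hat P\in\mathcal M(p,q)$, of nonnegative rank $\tilde O(L^{k/2+\gamma})$, such that*

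$$|V_C(\hat P)-W_\eta|\le\varepsilon,\qquad \mathsf{KL}(\hat P\|P^\eta)\le\eta\varepsilon,\qquad|\hat W-W_\eta|\le\varepsilon.\tag{4}$$

*The hidden constants depend only on $\Omega$ and $\gamma$. The algorithm is deterministic and is given neither $\Omega$ nor $k$.*

The guarantees (4) are those of [ABRN19, Theorem 1]. The hypothesis includes both settings in which that paper bounds the rank: the ball, with $k=d$, and compact manifolds. Analyticity is not needed, and boundaries and self-intersections are allowed.

At the price of a small power, the ambient dimension may be unbounded.

**Theorem 2.** *Fix integers $k,Q\ge1$ and $\gamma\in(0,1)$, and let $r=\lceil8k/\gamma\rceil$. Suppose the points $x_i/R$ lie on the images of at most $Q$ maps $\sigma:[0,1]^k\to\mathbb R^d$ of class $C^r$ with*

$$\|\sigma(t)-\sigma(t')\|\ge\|t-t'\|/Q,\qquad\|\partial^\alpha\sigma\|\le Q\quad(1\le|\alpha|\le r).$$

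*Then a deterministic algorithm, which is not given these maps, achieves (4) in time*

$$O\big((nd+L^{k/2})\,(nLR^2/\varepsilon)^{\gamma}\big).$$

*The constant depends only on $k,Q,\gamma$.*

The exponent in the rank bound cannot be lowered.

**Proposition 1.** *Suppose $\Omega$ contains a bi-Lipschitz image of $[0,1]^k$. For all large $L$ there is an instance on $\Omega$ for which every coupling with $\mathsf{KL}(\hat P\|P^\eta)\le1/32$ has rank at least $c_\Omega L^{k/2}$, where $c_\Omega>0$.*

This is a lower bound on rank, not on running time. Our constants and logarithmic powers are large, so we make no claim about practical speed. We also give no bound in terms of the effective dimension of unstructured data.

## 3 Kernel approximation via nonnegative butterflies

This section uses only the following property of the data. A *patch* is the image of $[0,1]^k$ under a polynomial map of degree at most $r$.

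**Assumption 1.** The points lie in the unit ball of $\mathbb R^d$, within distance $1/(8L)$ of a union of $J$ patches.

Fix an integer $\ell\ge1$, and put

$$D=d+1,\qquad N=J^{\ell+1}L^{k/2+4D/\ell}.$$

Constants in this section depend only on $d,r,\ell$, and $\tilde O$ also hides powers of $\Lambda$.

A *lifted point* is a pair $(x,f)\in\mathbb R^D$ with $x$ a data point. A *slack function* has the form

$$s((x,f),(y,g))=f+g-2L\langle x,y\rangle+\text{constant}.$$

It is defined on all of $\mathbb R^D\times\mathbb R^D$ and is affine in each argument. We identify rows and columns with lifted points $a_i,b_j$ and write $s_{ij}=s(a_i,b_j)$. In Algorithm 1, $a_i=(x_i,L\|x_i\|^2-u_i)$ and $b_j=(x_j,L\|x_j\|^2-v_j)$.

**Theorem 3.** *There is $\theta=\theta(\ell)\in(0,1)$ with the following property. Let $\Lambda\ge1$, and suppose $1\le s_{ij}\le26L\Lambda$ on at most $n$ rows and $n$ columns. In time $\tilde O(n+N)$ one can compute an $O(L\Lambda)$-bounded layered matrix $G$ with*

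$$0\le G_{ij}-e^{-s_{ij}}\le e^{-3\Lambda-\theta s_{ij}}.\tag{5}$$

*The factors other than the first and last have $\tilde O(N)$ nonzero entries.*

*Moreover, the rows are divided into $\tilde O(N)$ cells. Row $i$ of the first factor has the entry $\binom m\alpha\lambda(i)^\alpha$ in column $(\text{cell of }i,\alpha)$, for $\alpha\in\mathbb N^{D+1}$ with $|\alpha|=m$, and zeros elsewhere. Here $m=O(\Lambda)$ and $\|(D+1)\lambda(i)-\mathbf 1\|_\infty\le1/(8m)$. The last factor has the same form for the columns.*

The decay in $s_{ij}$ on the right of (5) is what lets Algorithm 1 take long steps.

### 3.1 Preliminaries: flat sets

A set $A$ is *$c$-flat against $B$* if $s(a',b)\le c\,s(a,b)$ for all $a,a'\in A$ and $b\in B$. Every statement about flatness also holds with rows and columns exchanged. Write $\operatorname{osc}_A\phi=\max_A\phi-\min_A\phi$.

**Lemma 2.** *Given a finite $A\subset\mathbb R^D$ and $t\ge1$, each of the following takes time $\tilde O(|A|)$.*

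*(a) Partition $A$ into $O(t^D)$ parts $A'$ such that $\operatorname{osc}_{A'}\phi\le t^{-1}\operatorname{osc}_A\phi$ for every affine $\phi$.*

*(b) Find a list $Z=(z_0,\dots,z_D)$ in $\mathbb R^D$ and probability vectors $\lambda(a)$ such that $a=\sum_l\lambda_l(a)z_l$ and $\|(D+1)\lambda(a)-\mathbf 1\|_\infty\le1/t$ for $a\in A$, and $\operatorname{osc}_Z\phi\le O(t)\operatorname{osc}_A\phi$ for every affine $\phi$.*

In particular, (a) cuts an $O(1)$-flat set into $O(1)$ sets that are $\frac43$-flat.

### 3.2 Adaptivity: a covering bound with the intrinsic exponent

We use the Yomdin–Gromov algebraic lemma [Bur08; BN20, Theorem 1] in the following form. *A semialgebraic subset of $[-1,1]^d$ of dimension at most $k$ is covered by the images of $C^2$ maps $(0,1)^k\to[-1,1]^d$ whose first and second partial derivatives are bounded by $1$. The number of maps is bounded in terms of $d$ and the number and degrees of the defining polynomials.*

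The bound does not depend on the coefficients, so it survives arbitrary affine changes of coordinates.

**Lemma 3.** *Let $\kappa\ge2$ and $c_0=(d+2)(d+10)$. Let $A,B$ be finite sets of lifted points with $s\ge1$ and $\max s\le4\kappa\min s$ on $A\times B$. Then $A$ has a partition into at most $\nu=O(J\kappa^{k/2}\log\kappa)$ sets that are $c_0$-flat against $B$.*

*Proof.* **Normalization.** Move the first component of each $a\in A$ onto a patch. This changes $s$ by at most $1/4$, and hence changes ratios of its values by a factor of at most $5/3$. Treat each patch separately, and divide $s$ by its minimum. Then

$$s(a,b)=f_a+g_b-\langle x_a,y_b\rangle\in[1,7\kappa],$$

with $x_a$ on the patch and suitably rescaled $f_a,g_b,y_b$.

Fix $a_0\in A$ and $b_0\in B$. Taking a double difference gives $|\langle x_a-x_{a_0},y_b-y_{b_0}\rangle|\le14\kappa$. Among the vectors $y_b-y_{b_0}$, choose a basis of their span of maximal volume, and pad it with zeros to $e_1,\dots,e_d$. By Cramer's rule, $y_b-y_{b_0}=\sum_l c_{b,l}e_l$ with $c_b\in[-1,1]^d$.

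The affine map $\mathcal Tx=(\langle x-x_{a_0},e_l\rangle/(14\kappa))_{l\le d}$ sends each $x_a$ into $[-1,1]^d$. By Tarski–Seidenberg, $\mathcal T(\text{patch})\cap[-1,1]^d$ is semialgebraic of bounded complexity, and its dimension is at most $k$. Cover it by $O(1)$ charts, and treat each chart $\chi$ separately. Writing $\mathcal Tx_a=\chi(t_a)$, we obtain

$$s(a,b)=f'_a-\phi_b(t_a),\qquad\phi_b(t)=14\kappa\langle c_b,\chi(t)\rangle-g'_b .$$

Let $\mathcal F$ be the convex hull of the functions $\phi_b$. It has dimension at most $d+1$. Its members have gradient and Hessian of norm at most $M=14dk\kappa$. Extend $s$ by $s(a,\phi)=f'_a-\phi(t_a)\in[1,7\kappa]$.

**The partition.** Put

$$\mu_a=\min_{\mathcal F}s(a,\cdot),\qquad\mathcal F_a=\{\phi\in\mathcal F:s(a,\phi)\le2\mu_a\}.$$

Let $\psi_a$ be the centroid of $\mathcal F_a$ in its affine hull, and let $z_a=2Mt_a+\nabla\psi_a(t_a)$. The points $z_a$ lie in a $k$-dimensional cube of side $4M$. Group the points $a$ by the dyadic range of $\mu_a$ and by the cell containing $z_a$ in a grid of side $\sqrt M$. There are $O(\kappa^{k/2}\log\kappa)$ groups.

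**Flatness.** Let $a,a'$ be in one group, and let $h=t_{a'}-t_a$. Taylor's formula gives

$$\begin{aligned}s(a',\psi_a)+s(a,\psi_{a'})-s(a,\psi_a)-s(a',\psi_{a'})&\le\langle\nabla\psi_{a'}(t_{a'})-\nabla\psi_a(t_a),h\rangle+M\|h\|^2\\&=\langle z_{a'}-z_a,h\rangle-M\|h\|^2\le k/4 .\end{aligned}$$

Hence $s(a',\psi_a)\le(6+k/4)\mu_a$.

By Minkowski's centroid inequality, a nonnegative affine function on a convex body of dimension at most $d+1$ is at most $d+2$ times its value at the centroid. So $s(a',\cdot)\le c'\mu_a$ on $\mathcal F_a$, where $c'=(d+2)(6+k/4)$.

Now take any $\phi\in\mathcal F$. Let $\lambda=\mu_a/s(a,\phi)$, and let $\phi_0$ attain $\mu_a$. Then $\lambda\phi+(1-\lambda)\phi_0\in\mathcal F_a$, so $\lambda s(a',\phi)\le c'\mu_a$. This says that $s(a',\phi)\le c's(a,\phi)$. Finally, $\frac53c'\le c_0$. ∎

### 3.3 Finding flat sets quickly

Fix $\kappa=\lceil(26L\Lambda)^{1/\ell}\rceil$ and the corresponding $\nu$. Note that $\kappa^{3D}\nu^{\ell+1}=\tilde O(N)$. The procedures below never use the patches or the value of $\nu$.

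**Lemma 4.** *Suppose $1\le s\le S$ on $A\times B$. In time $\tilde O(|A|+|B|+\kappa^{3D})$ one can partition $A$ into $O(\nu)$ sets with the following property. For each part $A'$ one can list, in time $O(|B|)$, a set $B'\subseteq B$ such that $s\le S/\kappa$ on $A'\times B'$ and $A'$ is $2$-flat against $B\setminus B'$.*

*Proof.* Let $\tau=S/(3\kappa)$. We first work with the slack function $s+\tau$, whose values lie in $[\tau,4\kappa\tau]$. Lemma 2(a), with $t=4\kappa$, cuts both $A$ and $B$ into $O(\kappa^D)$ parts that are $2$-flat. Choose a representative of each part.

Greedily choose a maximal family of row representatives, no two of which form a $c_0$-flat set against the column representatives. This takes time $O(\kappa^{3D})$. By Lemma 3 the family has at most $\nu$ members.

Attach each part of $A$ to a member that forms a $c_0$-flat set with its representative. The resulting unions are $O(1)$-flat against $B$. Cut them into sets $A'$ that are $\frac43$-flat, still for $s+\tau$.

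Fix $a_0\in A'$ and let $B'=\{b:s(a_0,b)\le\tau\}$. On $A'\times B'$ we have $s\le\frac83\tau\le S/\kappa$. For $b\notin B'$, the minimum $\mu$ of $s(\cdot,b)$ on $A'$ is at least $\tau/2$. Its oscillation is therefore at most $(\mu+\tau)/3\le\mu$. ∎

**Lemma 5.** *Let $0\le j\le\ell$ and $\mu\ge1$ be given, with $\mu\le s\le\kappa^j\mu$ on $A\times B$. In time $\tilde O(|A|+|B|+\kappa^{3D}\nu^j)$ one can partition $A$ into $O(\nu^j)$ sets that are $2$-flat against $B$.*

*Proof.* For $j=0$, $s$ is constant. For $j=1$, use Lemma 4 with $S=\kappa\mu$; then $s$ is constant on each $A'\times B'$, and $B'$ need not be listed. For $j\ge2$ we use induction, in three steps.

1. The function $s+\kappa\mu$ satisfies the hypothesis for $j-1$, with lower bound $(\kappa+1)\mu$. On each part obtained from it, $\operatorname{osc}s(\cdot,b)\le(\kappa+1)\min s(\cdot,b)$. Lemma 2(a), with $t=\kappa+1$, then gives $O(\kappa^D\nu^{j-1})$ parts that are $2$-flat for $s$. Do the same for $B$. Let $\bar A,\bar B$ be sets of representatives of the parts.

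2. Apply Lemma 4 to $(\bar A,\bar B)$ with $S=\kappa^j\mu$. Apply the case $j-1$ to each resulting pair $(A',B')$. This partitions $\bar A$ into $O(\nu^j)$ sets that are $2$-flat against all of $\bar B$.

3. Replace each representative by its part. The sets become $32$-flat against $B$. Cut each into $O(1)$ sets that are $2$-flat.

Step 1 makes two recursive calls on the full input. Step 2 makes $O(\nu)$ calls, each of cost $\tilde O(\kappa^{3D}\nu^{j-1})$. Since $j$ is bounded, the time bound follows. ∎

A *hierarchy* on the rows, or on the columns, is a family of subsets arranged in layers $0,\dots,\ell$. Layer $0$ is a partition. Each set in a later layer is a disjoint union of sets in the preceding layer, and is stored by links to them. The *size* of the hierarchy is its number of sets and links.

**Proposition 2.** *Suppose all $s_{ij}\in[1,\kappa^\ell]$. In time $\tilde O(n+N)$ one can compute row and column hierarchies of size $O(\nu^{\ell+1})$, and a partition of all pairs $(i,j)$ into $O(\nu^{\ell+1})$ blocks $A\times B$, with $A$ and $B$ in the last layers. Each block comes with a number $\sigma$ such that $\sigma\le s\le c_1\sigma$ on it, where $c_1=c_1(\ell)$.*

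*Proof.* At stage $j=0,\dots,\ell$ we keep a partition $\mathcal A_j$ of the rows into $O(\nu^j)$ sets. For each $A\in\mathcal A_j$ we keep $O(\nu^{\ell-j})$ disjoint groups of columns, each with a representative, such that:

- each group is $O_\ell(1)$-flat against $A$;
- $s\le\kappa^{\ell-j}$ between $A$ and the representatives;
- the products $A\times\text{group}$ cover exactly the pairs not yet placed in a block.

Stage $0$ has a single row set. Its groups come from Lemma 5.

To advance, apply Lemma 4 to $A$ and its representatives, and consider each resulting pair $(A',B')$. If the representative of a group is outside $B'$, declare $A'\times\text{group}$ a block. On this block $s$ varies by a factor $O_\ell(1)$, because $A'$ is flat against the representative and the group is flat against $A'$.

Next partition $B'$ against $A'$ by Lemma 5, with exponent $\ell-j-1$. Merge the groups whose representatives fall in one part, and keep one of these representatives. Merging $c$-flat groups in this way gives a $2c^2$-flat group, so the invariants persist. A row set with no groups is carried along unchanged.

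At stage $\ell$, we have $s=1$ against the representatives. Declare all remaining products blocks. In every block, a single entry determines a suitable $\sigma$.

Each stage creates $O(\nu^{j+1}\cdot\nu^{\ell-j})$ blocks and links, and takes time $\tilde O(n+\kappa^{3D}\nu^{\ell+1})$. The row hierarchy is $\mathcal A_\ell,\dots,\mathcal A_0$. The column hierarchy consists of the groups, in order of stage. Finally, copy each set used by a block forward to the last layer. ∎

### 3.4 Proof of Theorem 3

Apply Proposition 2 and set $\theta=1/(2c_1)$. The integer $m$ is chosen below. We describe the construction for rows; the columns are treated identically.

**Lists.** Cut each set of layer $0$ into $O(m^D)$ cells by Lemma 2(a) with $t=m$. Give each cell a list by Lemma 2(b) with $t=8m$. Going up the hierarchy, give each set $A$ a list $Z(A)$ by applying Lemma 2(b), with $t=2$, to the union of the lists of its constituents.

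The factors $1/m$ and $O(m)$ in the first two operations cancel. Each later operation loses a constant, and the convex hull of a list contains the points it was built from. Hence there is $c_2\ge1$, *independent of $m$*, such that

$$\max_{Z(A)}|\phi|\le c_2\max_A|\phi|\quad\text{for every affine }\phi.\tag{6}$$

Put $\Theta=6c_1c_2^2\Lambda$ and $m=\lceil e^2\Theta\rceil$.

**Outer factors.** Start $m$ independent particles at $a_i$. Move each to a point of its cell's list, with probabilities $\lambda(i)$. Along each link, move each particle to the next list, with the probabilities supplied by Lemma 2(b). Every move preserves the mean position.

The occupation counts $\alpha\in\mathbb N^{D+1}$ form a Markov chain with initial law $\binom m\alpha\lambda(i)^\alpha$. Its initial and transition probabilities lie in $[(2D+2)^{-m},1]$. Use the initial laws as the first factor. For each layer, form a factor indexed by pairs (set, $\alpha$) that contains the transition matrix of every link.

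Because the unions are disjoint, exactly one chain of links leads from $i$ to each set $A\ni i$. So the product of these factors has, at $(i,(A,\alpha))$, the probability of the counts $\alpha$ for $m$ independent draws from a law on $Z(A)$ with mean $a_i$. The entry is zero if $i\notin A$.

**The middle factor.** For each block $A\times B$ we now specify the entries between $(A,\alpha)$ and $(B,\alpha')$. All other entries are zero.

If $\sigma\ge6\Lambda$, set them all to $e^{-\sigma}$. Then

$$e^{-s_{ij}}\le G_{ij}=e^{-\sigma}\le e^{-3\Lambda-\sigma/2}\le e^{-3\Lambda-\theta s_{ij}}.$$

Otherwise $s\le6c_1\Lambda$ on the block. Applying (6) twice gives $|s|\le\Theta$ on $Z(A)\times Z(B)$. Let $Y_l$ and $Y'_l$ be the positions of the row and column particles. The random variable

$$e^{-m}+e^{-\Theta}\sum_{t=0}^m\frac1{t!}\prod_{l=1}^t\big(\Theta-s(Y_l,Y_l')\big)$$

lies in $[e^{-m},2e^\Theta]$. Take as the entry its conditional expectation given $(\alpha,\alpha')$. This does not depend on $(i,j)$, since all orderings with given counts are equally likely. By independence, and because $s$ is affine in each argument,

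$$G_{ij}=e^{-m}+e^{-\Theta}\sum_{t=0}^m\frac{(\Theta-s_{ij})^t}{t!}.$$

The second term falls short of $e^{-s_{ij}}$ by an amount between $0$ and $\Theta^{m+1}/(m+1)!\le e^{-m}$. Therefore

$$0\le G_{ij}-e^{-s_{ij}}\le e^{-m}\le e^{-6\Lambda}\le e^{-3\Lambda-\theta s_{ij}}.$$

The entries for one link or block are found in time $m^{O(1)}$, by expanding polynomials of degree $O(m)$ in $O(1)$ variables. This gives the time and size bounds. ∎

## 4 Scaling a layered kernel matrix

**Theorem 4.** *Let $0<\xi\le1/10$ and $T\ge1$.*

*(i) If $G$ is a positive, $T$-bounded layered matrix of size $E$, a $\xi$-minimizer of $F_G$ can be found deterministically in time $E^{1+o(1)}\operatorname{polylog}(ET/\xi)$.*

*(ii) For the matrix of Theorem 3 and $\xi\ge e^{-\Lambda}$, time $\tilde O(n+N^{1+o(1)})$ suffices.*

In both parts it is enough to find an $O(\xi)$-minimizer. Write $\varphi(t)=t\log t-t$. We need the following variant of the convex flow results of [C+22, B+23].

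**Lemma 6.** *Consider a feasible uncapacitated flow problem on an acyclic graph with $E\le U$ edges, where $U$ is an integer, the supplies lie in $U^{-1}\mathbb Z$, and the total supply is at most $U$. Let the edge costs be $w_e\varphi(f_e)+c_ef_e$, with $1\le w_e\le U$ and $|c_e|\le U$. For $\zeta\in(0,1)$, a feasible flow with cost within $\zeta$ of the minimum can be found deterministically in time $E^{1+o(1)}\operatorname{polylog}(U/\zeta)$.*

A layered matrix defines a sparse graph, but the entropy of a distribution on its paths is not a sum over edges. We show that it can still be minimized by logarithmically many separable problems.

### 4.1 Proof of Theorem 4(i)

**Regularization.** Write $G=W_0\cdots W_h$. Then $|\log G_{ij}|=O(T+\log E)$. Apply Lemma 1, with $M=0$, to an exact minimizer. For any marginals this gives a $\xi$-minimizer of sup norm at most some $B=O(T+\log(E/\xi))$, with $B\ge1$. Put $w=EB^2/\xi$.

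Our output will have sup norm at most $2w$. At a cost of $O(\xi)$, we may therefore round $p,q$ to probability vectors with entries in $\lceil Ew/\xi\rceil^{-1}\mathbb Z$.

Let $\rho(t)=w(e^{t/w}-1)-t\ge0$. We have $\rho(t)\le t^2/w$ for $|t|\le w$, and $\rho(t)\ge w/e$ for $|t|\ge w$. Let $(u^\circ,v^\circ)$ minimize the coercive function

$$F_G(u,v)+\sum_i\rho(u_i)+\sum_j\rho(v_j).$$

Comparison with the bounded $\xi$-minimizer shows that the minimum is at most $\min F_G+3\xi$. So $(u^\circ,v^\circ)$ is a $3\xi$-minimizer of $F_G$, and its sup norm is at most $w$. It remains to approximate this pair.

**A flow problem.** Form the layered graph with an edge $e$ for each nonzero entry $W_e$ of a factor. Delete vertices that lie on no path from a row to a column. The vertices in the $h$ intermediate layers are called *inner*.

Add a vertex $o$, with *auxiliary* edges $i\to o$ and $o\to j$ for all rows and columns. Give row $i$ supply $1+p_i$, give column $j$ demand $1+q_j$, and give $o$ the balancing supply. Every feasible flow is at most $2E$ on each edge. For inner $z$, let $f_z$ be the flow out of $z$. Define

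$$\Phi(f)=\sum_{e\text{ original}}\big(\varphi(f_e)-f_e\log W_e\big)-\sum_{z\text{ inner}}\varphi(f_z)+w\sum_{e\text{ auxiliary}}\varphi(f_e).$$

Let $f^\circ$ send mass $e^{u_i^\circ+v_j^\circ}\prod_eW_e$ along each original path from $i$ to $j$. Put $f^\circ_{io}=e^{u_i^\circ/w}$ and $f^\circ_{oj}=e^{v_j^\circ/w}$. The stationarity equations for $(u^\circ,v^\circ)$ say exactly that this positive flow is feasible.

Let $b_z$ be the sum of $e^{v_j^\circ}\prod_eW_e$ over paths from $z$ to columns $j$. Define $a_z$ likewise for paths from rows to $z$, using $u^\circ$. Then $f^\circ_{zz'}=a_zW_{zz'}b_{z'}$, and $f_z^\circ=a_zb_z$ for inner $z$. So the derivative of $\Phi$ at $f^\circ$ along any edge $z\to z'$ is $\pi_{z'}-\pi_z$, where

$$\pi_i=-u_i^\circ,\qquad\pi_j=v_j^\circ,\qquad\pi_o=0,\qquad\pi_z=\log b_z\ \ (z\text{ inner}).$$

This gradient is orthogonal to differences of feasible flows.

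**Relative convexity.** For feasible $f,f'$ we claim that

$$\sum_{e\text{ original}}\mathrm{kl}(f_e,f'_e)\ge\Big(1+\frac1h\Big)\sum_{z\text{ inner}}\mathrm{kl}(f_z,f'_z).\tag{7}$$

Let $S_0,\dots,S_h$ be the sums over the edge layers, and $S'_1,\dots,S'_h$ the sums over the inner vertex layers. The log-sum inequality gives $S'_t\le\min(S_{t-1},S_t)$. Hence $(h+1)S'_t\le(h+1-t)S_{t-1}+tS_t$, and summing over $t$ proves (7).

The Bregman divergence of $\varphi$ is $\mathrm{kl}$. Expanding $\Phi$ around $f^\circ$ and using (7), we get, for feasible $f$,

$$\Phi(f)-\Phi(f^\circ)\ge w\sum_{e\text{ auxiliary}}\mathrm{kl}(f_e,f_e^\circ).\tag{8}$$

**The iteration.** For a positive vector $y$ indexed by the inner vertices, put

$$\Phi_y(f)=\Phi(f)+\sum_z\mathrm{kl}(f_z,y_z),\qquad\Delta(y)=\sum_z\mathrm{kl}(f_z^\circ,y_z).$$

The terms $\varphi(f_z)$ cancel, so up to a constant $\Phi_y$ has the form in Lemma 6. Its minimizer $f^y$ is positive, because $\varphi'(0)=-\infty$ and a positive feasible flow exists.

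Expanding around $f^y$ and using (7) gives $\Phi_y(f^\circ)-\Phi_y(f^y)\ge(1+1/h)\Delta(f^y)$, where $\Delta(f^y)$ is evaluated at the vertex flows. Also $\Phi_y(f^\circ)=\Phi(f^\circ)+\Delta(y)$ and $\Phi_y\ge\Phi$. With (8), this yields

$$\Big(1+\frac1h\Big)\Delta(f^y)+w\sum_{e\text{ auxiliary}}\mathrm{kl}(f^y_e,f^\circ_e)\le\Delta(y).\tag{9}$$

Any feasible $\hat f$ satisfies $\Phi_y(\hat f)-\Phi_y(f^y)\ge\sum_e\mathrm{kl}(\hat f_e,f^y_e)\ge\|\hat f-f^y\|_2^2/(8E)$. So Lemma 6 gives $\hat f$ within any prescribed $\zeta$ of $f^y$ on every edge and vertex.

Start from $y=\mathbf 1$, where $\Delta(y)\le E^{O(1)}$, and repeatedly set $y_z^+=\hat f_z+\zeta$. Then $y_z^+\ge\zeta$, which keeps the edge costs bounded. Also $f_z^y\le y_z^+\le f_z^y+2\zeta$, so $\Delta(y^+)\le\Delta(f^y)+2E\zeta$. By (9), $O(\log(E/\zeta))$ rounds give $\Delta(y)=O(E\zeta)$.

By (9) again, the next flow $\hat f$ is within $O(E\sqrt\zeta)$ of $f^\circ$ on the auxiliary edges, where $f^\circ\ge1/e$. Hence

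$$u_i=w\log\hat f_{io},\qquad v_j=w\log\hat f_{oj}$$

are within $O(wE\sqrt\zeta)$ of $u_i^\circ$ and $v_j^\circ$. Since $\sum_{ij}G_{ij}e^{u_i^\circ+v_j^\circ}\le2E$, the value of $F_G$ changes by $O(wE^2\sqrt\zeta)$. Take $\zeta$ to be a small constant times $(\xi/(wE^2))^2$. ∎

### 4.2 Proof of Theorem 4(ii)

We reduce the number of rows and columns to $\tilde O(N)$. Minimizing over $u$ costs one matrix-vector product and gives

$$\min_uF_G(u,v)=1+H(p)+\sum_ip_i\log(Ge^v)_i-\langle q,v\rangle.\tag{10}$$

Fix $v$ and a cell, and put $t(i)=(D+1)\lambda(i)-\mathbf 1$. By the form of the first factor, $(Ge^v)_i=\Psi(t(i))$ on the cell, where

$$\Psi(t)=\sum_{|\alpha|=m}c_\alpha(\mathbf 1+t)^\alpha,\qquad c_\alpha\ge0 .$$

For complex $t$ with $\|t\|_\infty\le1/(4m)$, we have $|\Psi(t)/\Psi(0)-1|\le e^{1/4}-1<0.3$. So $\log(\Psi/\Psi(0))$ is analytic there and bounded by $1$. Apply Cauchy's estimate on complex lines through $0$. The Taylor polynomial of degree $b=\lceil\log_2(2/\xi)\rceil$ then has error at most $\xi/2$ at each $t(i)$, uniformly in $v$.

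By Carathéodory's theorem, in each cell we can replace $p$ by nonnegative weights $p'$ on $\tilde O(1)$ rows, preserving all moments of $t(i)$ of degree at most $b$. Eliminating one row at a time takes total time $\tilde O(n)$. Apart from an additive constant, this changes (10) by at most $\xi$ for every $v$. Construct $q'$ in the same way.

Apply part (i) to the marginals $(p',q')$, restricted to their supports. This instance has size $\tilde O(N)$. Minimizing over $v$ with marginal $q$ turns its $\xi$-minimizer into a $3\xi$-minimizer for $(p',q)$. Minimizing over $u$ with marginal $p$ then gives a $5\xi$-minimizer for $(p,q)$. ∎

## 5 Proof of Theorem 1

**Parameters.** Take $\ell=\lceil16D/\gamma\rceil$ and $r=\lceil4k(\ell+1)/\gamma\rceil$. Cut each parameter cube of $\Omega$ into subcubes whose side is a small constant times $L^{-1/r}$. On each subcube, replace the map by a Taylor polynomial. This verifies Assumption 1 with $J=O(L^{k/r})$, so $N=O(L^{k/2+\gamma/2})$.

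**Error analysis.** Let $g$ be the gap of $(u,v)$ for $F_K$, let $P_{ij}=K_{ij}e^{u_i+v_j}$, and let $g_0=4L+n^2$. We show by induction that

$$g\le g_0,\qquad\|u\|_\infty,\|v\|_\infty\le8L+2\Lambda,$$

and that each round replaces $g$ by at most $(1-\theta)g+3\xi$.

The bounds hold initially, by (2). Whenever $g\le g_0$, (2) gives $P_{ij}\le(1+\sqrt{g_0})^2\le e^\Lambda$. Together with the bound on the potentials, this gives $\Lambda\le s_{ij}\le20L+6\Lambda$. So Theorem 3 applies.

Put $\tilde K_{ij}=e^{2\Lambda-u_i-v_j}G_{ij}$. By (5),

$$0\le\tilde K_{ij}-K_{ij}\le e^{-\Lambda-\theta s_{ij}-u_i-v_j}.\tag{11}$$

The pair $(u^+,v^+)$ passed to Clip is a $\xi$-minimizer of $F_{\tilde K}$. We compare it with

$$(\bar u,\bar v)=(1-\theta)(u,v)+\theta(u^*,v^*),$$

where $(u^*,v^*)$ minimizes $F_K$. Since $P^\eta_{ij}\le1$, we have $u_i^*+v_j^*\le\eta C_{ij}$. Hence $\bar u_i+\bar v_j\le u_i+v_j+\theta s_{ij}$, and (11) gives $F_{\tilde K}(\bar u,\bar v)\le F_K(\bar u,\bar v)+\xi$. By convexity,

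$$F_K(u^+,v^+)\le F_{\tilde K}(u^+,v^+)\le F_K(\bar u,\bar v)+2\xi\le\min F_K+(1-\theta)g+2\xi .$$

For large $c$ we have $3\xi\le\theta$, so this gap is at most $g_0$ and Lemma 1 applies. Clipping restores the bound on the potentials and adds at most $\xi$. This completes the induction.

After $\lceil2\Lambda/\theta\rceil$ rounds, $g\le4\xi/\theta$. By (2), $\|P-P^\eta\|_1=O(\sqrt\xi)$. By (3),

$$\eta|\hat W-W_\eta|=\Big|\sum_{ij}P_{ij}-1-g\Big|=O(\sqrt\xi).$$

By (5), $\|e^{2\Lambda}G-P\|_1\le\xi$. Round produces a coupling and moves its input, in $\ell_1$, by at most twice the total marginal error [AWR17, Lemma 7]. So $\|\hat P-P^\eta\|_1\le\delta$ for some $\delta=O(\sqrt\xi)\le1$. The continuity bound of [ABRN19, Appendix B.1] gives

$$|V_C(\hat P)-W_\eta|\le\delta\|C\|_\infty+\eta^{-1}\delta\log(2n/\delta).$$

For large $c$, both errors are at most $\varepsilon$. The KL bound follows from (3).

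**Runtime analysis.** There are $O(\Lambda)$ rounds. By Theorems 3 and 4(ii), each costs $\tilde O(n+N^{1+o(1)})=\tilde O(n+L^{k/2+\gamma})$. Round uses $O(1)$ matrix-vector products. It returns a diagonal scaling of its input plus a nonnegative matrix of rank at most one. Thus $\hat P$ is layered and has nonnegative rank $\tilde O(N)$. ∎

## 6 Proof of Theorem 2

Put $Y=nL/\varepsilon$ and $h=c'Y^{-1/r}$, for a small constant $c'$. A greedy net divides the points into $M=O(h^{-k})=O(Y^{\gamma/8})$ clusters of radius $h$, in time $O(ndM)$.

**Flattening the clusters.** The preimage of a cluster under any of the maps $\sigma$ has diameter at most $2Qh$. By Taylor's formula, the cluster lies within $O(h^r)$ of at most $Q$ patches. It therefore lies within $O(h^r)$ of a subspace of dimension at most $d_0=Q\binom{k+r}k$.

Run up to $d_0$ steps of Gram–Schmidt on the cluster, always pivoting on the largest residual. Suppose the largest remaining residual is $\rho>0$. The first $d_0+1$ pivots then factor as a matrix with orthonormal columns, times a diagonal matrix with entries at least $\rho$, times a unit triangular matrix with entries in $[-1,1]$. So their smallest singular value is at least a constant times $\rho$. They are also within $O(h^r)$ of a matrix of rank at most $d_0$, so $\rho=O(h^r)$.

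Project each cluster onto the subspace found. For small $c'$, this changes every $C_{ij}$ by at most $\varepsilon/4$. The cluster stays in the unit ball, within $1/(8L)$ of the projected patches. By (3), it is enough to solve the projected instance to error $\varepsilon/2$.

**Solving the projected instance.** Any two projected clusters span at most $2d_0$ dimensions, and there they satisfy Assumption 1 with $J=2Q$. Coordinates for all pairs are found in time $O(ndM)$. Take $\ell=\lceil16(2d_0+1)/\gamma\rceil$.

In each round of Algorithm 1, apply Theorem 3 to every ordered pair of clusters, extend the results by zeros, and add them. The sum satisfies (5). It is layered of size

$$\tilde O\big(nM+M^2L^{k/2+\gamma/4}\big)=\tilde O\big((n+L^{k/2})Y^{\gamma/2}\big).$$

Scale it by Theorem 4(i). The error analysis of Section 5 is unchanged. The size is polynomial in $Y$, so the remaining factor $Y^{\gamma/2}$ absorbs all subpolynomial overheads. ∎

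## A Omitted proofs

**Proof of Lemma 1.** Shift $u$ and $v$ by opposite constants so that $\max v=0$. Then $\max u\le M+T$. With $b=T+\log(n^2/\xi)$, put

$$u_i'=\max(u_i,-b),\qquad v_j'=\max(v_j,-b-M-T).$$

Every entry $G_{ij}e^{u_i'+v_j'}$ that has changed is at most $e^{T-b}=\xi/n^2$. The linear terms of $F_G$ do not increase. ∎

**Proof of Lemma 2.** Fix $a_0\in A$. Run Gram–Schmidt on $A-a_0$, pivoting on the largest residual. The triangular factor has entries in $[-1,1]$, so back substitution gives $a_1,\dots,a_D\in A$ such that

$$a=a_0+\sum_{l\ge1}c_l(a)(a_l-a_0),\qquad|c_l(a)|\le2^D\quad(a\in A).$$

If the span has smaller dimension, repeat $a_0$ with zero coefficients.

For (a), group the vectors $c(a)$ by a grid of side $1/(Dt)$.

For (b), put $c_0(a)=-\sum_{l\ge1}c_l(a)$ and $M=D(D+1)2^Dt$. Let $\bar a$ be the mean of $a_0,\dots,a_D$. Take $z_l=a_0+M(a_l-\bar a)$ and $\lambda_l(a)=\frac1{D+1}+c_l(a)/M$. ∎

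**Proof of Lemma 6.** We use [B+23, Theorem 1.1]. It computes an exact minimum-cost flow on $E$ edges, with integral demands and capacities bounded by $U_1$ and integral costs bounded by $U_2$, deterministically in time $E^{1+o(1)}\log U_1\log U_2$.

Let $h_e$ be the edge costs and $h$ their sum. Let $1/\delta$ be a sufficiently large multiple of $U$, polynomial in $U/\zeta$. A *grid flow* is a feasible flow with values in $\delta\mathbb Z$. By flow integrality, every feasible flow is within $\delta$ of a grid flow on each edge. So the best grid flow $f^*$ is within $\zeta/2$ of optimal.

Given a grid flow $f$, let $\bar h_e\ge h_e$ be the piecewise linear interpolant of $h_e$ at $0$, $U$, $f_e$, and the points $f_e\pm2^j\delta\in[0,U]$ for $j\ge0$. If $t=f_e^*-f_e\ne0$, there is a breakpoint $f_e+t'$ with $1/2\le t'/t\le1$. By convexity,

$$\bar h_e(f_e+t/2)-h_e(f_e)\le\frac t{2t'}\big(h_e(f_e+t')-h_e(f_e)\big)\le\tfrac12\big(h_e(f_e^*)-h_e(f_e)\big).$$

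Round the slopes of $\bar h_e$ down to multiples of $\delta$, and represent its pieces by parallel edges. One minimum-cost flow computation then gives a grid flow $f^+$. Comparing it with $(f+f^*)/2$ gives

$$h(f^+)-h(f^*)\le\tfrac12\big(h(f)-h(f^*)\big)+EU\delta .$$

Start from any grid flow, found by one more call. Then $O(\log(U/\zeta))$ repetitions suffice. ∎

## B The rank lower bound

**Proof of Proposition 1.** Choose $n\ge2c_\Omega L^{k/2}$ points of $\Omega$ at mutual distance at least $t/\sqrt L$. By a packing bound in $\mathbb R^d$, a large enough constant $t$ ensures that $\sum_{j\ne i}K_{ij}\le1/16$ for all $i$. Let $p=q$ be uniform.

By uniqueness, $P^\eta$ is symmetric. Since it is a scaling of $K$,

$$(P^\eta_{ij})^2=P^\eta_{ii}P^\eta_{jj}K_{ij}^2\le K_{ij}^2/n^2 .$$

Hence $\|P^\eta-I/n\|_1\le1/8$. If $\mathsf{KL}(\hat P\|P^\eta)\le1/32$, Pinsker's inequality gives $\|\hat P-I/n\|_1\le3/8$.

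The entrywise $\ell_1$ norm dominates the nuclear norm. By the Eckart–Young–Mirsky theorem, $\|\hat P-I/n\|_*\ge1-\operatorname{rank}(\hat P)/n$. Therefore $\operatorname{rank}(\hat P)\ge n/2$. ∎
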